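# Treedepth and the Worst-Case Complexity of Lifted Spatial Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much spatial branch-and-bound gains from auxiliary variables for the terms of the cost function. We minimize a sum of terms over a box, with a fixed interaction graph $G$, using search trees that branch on arbitrary hyperplanes and convexify one term at a time. The terms are Lipschitz continuous ($k=1$) or have Lipschitz continuous gradients ($k=2$). In the worst case, the smallest tree proving $\epsilon$-optimality has size $\Theta(\epsilon^{-n/k})$ if branching involves only the $n$ original variables. It has size $\Theta(\epsilon^{-\operatorname{td}(G)/k})$, where $\operatorname{td}$ denotes treedepth, if branching may also involve the values of the terms.

We then treat optimal control problems with bounded Lipschitz data and a fixed number $d\ge2$ of states, under relaxations that are pointwise in time. Branching on individual shooting states and accumulated costs gives worst-case tree size $\exp(\Theta(d\log^2(1/\epsilon)))$. Branching on linear functionals of the control needs $\exp(\Omega(1/\epsilon))$ leaves.

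**Keywords** Spatial branch-and-bound · Lifting · Treedepth · Multiple shooting · Complexity analysis

## 1 Introduction

Global optimization methods often begin by enlarging their problem. General-purpose solvers introduce variables for intermediate expressions [22], and multiple shooting introduces variables for intermediate states [5, 9]. The usual estimates for spatial branch-and-bound, including those for the cluster effect [10, 24], do not reflect any benefit from this practice. Houska and Chachuat [15] drew attention to the discrepancy in their work on branch-and-lift in Hilbert space. They noted that complexity analysis had no explanation for it, and suggested measuring hardness by structure instead of dimension.

Structural bounds are known for other algorithms. Dynamic programming and related linear programs exploit small treewidth [4]; see [6] for recent results on box-constrained quadratic programs. Pseudo-tree and AND/OR search [12, 17], and a continuous counterpart [13], solve independent subproblems separately, at a cost exponential in the depth of a decomposition. Ordinary branch-and-bound has neither the tables of the former methods nor the AND nodes of the latter. It only divides a region and discards pieces.

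In integer programming, branching on general hyperplanes can simulate cutting planes [3], and certain extended formulations have very small trees [8]. Lower bounds for general integer disjunctions are proved in [7, 14]. These results concern particular families or formulations. They do not give the dependence on the tolerance for a prescribed sparsity pattern.

This paper asks which parameter replaces the number of variables once branch-and-bound works in a lifted space. For the class of methods defined next, we show that it is the treedepth, for every interaction graph.

### 1.1 Problem Formulation

We consider problems of the form

$$F^*:=\min_{x\in[0,1]^n}\ F(x):=\sum_{e\in\mathcal E}f_e(x_e)\quad\text{s.t.}\quad g_e(x_e)\le0,\ \ e\in\mathcal E. \tag{1}$$

Each of the $m:=|\mathcal E|$ terms involves a nonempty subvector $x_e$, and we write $v\in e$ if $x_v$ belongs to it. Different terms may involve the same variables. The problem *lives on* a graph $G$ with vertex set $\{1,\dots,n\}$ if the variables of every term form a clique.

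**Assumption 1.** *One of the following holds.*

- *($k=1$) All $f_e$ and $g_e$ are 1-Lipschitz continuous for $\|\cdot\|_\infty$.*
- *($k=2$) There are no constraints $g_e$, and each $f_e$ is differentiable with $|f_e(\xi')-f_e(\xi)-\nabla f_e(\xi)^{\mathsf T}(\xi'-\xi)|\le\|\xi'-\xi\|_\infty^2$.*

Lifting introduces variables $y_e=f_e(x_e)$, so that the cost becomes $\sum_e y_e$.

**Definition 1.** *A* search tree *is a finite binary tree with root $[0,1]^n\times\mathbb R^m$. Each inner node $P$ has children $P\cap\{H<0\}$ and $P\cap\{H\ge0\}$ for some affine function $H(x,y)$. The* size *of the tree is its number of leaves, and the tree is* unlifted *if no $H$ depends on $y$. The* relaxation *of a node is*

$$R(P):=\bigcap_{e\in\mathcal E}\operatorname{conv}\{(x,y)\in P\mid y_e=f_e(x_e),\ g_e(x_e)\le0\}. \tag{2}$$

*The tree* certifies *$\beta$ if $\sum_ey_e\ge\beta$ on $R(P)$ for every leaf $P$.*

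A tree that certifies $\beta$ proves $F^*\ge\beta$.

*Remark 1.* Every convex relaxation built one term at a time contains (2). Lower bounds on the size therefore apply to interval, McCormick and envelope relaxations of the individual terms, with rectangular, simplicial or general hyperplane bisection, under any branching rule. A cut or range reduction justified by (2) is a branching with one child discarded at once, and counts as one leaf.

**Definition 2.** *An* elimination forest *of $G$ is a rooted forest on its vertices in which every edge of $G$ joins a vertex to one of its ancestors. The* treedepth *$\operatorname{td}(G)$ is the least height of such a forest, counted in vertices.*

We use three standard facts [18]. The treedepth of a graph is the maximum over its components. Deleting a vertex lowers it by at most one. A path on $p$ vertices has treedepth $\lceil\log_2(p+1)\rceil$.

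### 1.2 Outline and Contributions

Sect. 2 develops a covering property of hyperplane trees, based on the regions introduced by Macbeath [16] and used in cap covering [2, 11]. Sect. 3 constructs lifted trees of size $O(\epsilon^{-\operatorname{td}(G)/k})$. The recursion there is that of [12, 17]; the point is that partial sums of the $y_e$ let an ordinary tree carry it out.

The main contribution is the matching lower bound in Sect. 4, which holds for every graph and for arbitrary hyperplanes. Its instances use Tseitin's parity constraints [23], and the argument draws on adversary strategies [19] and gadget composition [20]. Sect. 5 passes to optimal control in Hilbert space, where lifting reduces the worst-case tree size from exponential to quasi-polynomial in $1/\epsilon$ for a fixed number of states.

All lower bounds concern the stated classes of search trees, not arbitrary algorithms. The worst-case instances may depend on $\epsilon$.

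## 2 Some Geometric Properties of Hyperplane Trees

A *body* is a polytope $M=-M\subset\mathbb R^n$ with nonempty interior. We write $|M|$ for its volume and $\operatorname{rad}_v(M):=\max_{z\in M}z_v$. For a polytope $P$ and $x\in P$, set

$$M_P(x):=(P-x)\cap(x-P).$$

If $P=\{H_j\ge0\ \forall j\}$, then $M_P(x)=\{z\mid |H_j'z|\le H_j(x)\ \forall j\}$, where $H_j'$ is the linear part of $H_j$.

**Lemma 1.**

1. *If $M_1\subseteq M_2$ are bodies, then $M_2\subseteq 2^n(|M_2|/|M_1|)\,M_1$.*
2. *Every body $M$ contains a point $z$ with $|z_v|\ge\operatorname{rad}_v(M)/(2n^2)$ for all $v$.*
3. *If $|P|>0$ and $0<\eta<1$, the points $x\in P$ with $|M_P(x)|<(\eta/2)^n|P|$ have measure at most $n\eta|P|$.*

*Proof.* Let $z\in M_2$ have norm $r>0$ with respect to the unit ball $M_1$. The sets $\theta z+M_1/2$ with $|\theta|\le1/2$ lie in $M_2$. Spacing $\theta$ by $1/r$ gives more than $r$ of them with disjoint interiors. Thus $r2^{-n}|M_1|\le|M_2|$, which proves the first claim.

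For the second, let $z^{(v)}\in M$ maximize coordinate $v$. Put $z=\frac1n\sum_v\theta_vz^{(v)}$, with independent $\theta_v$ uniform on $[-1,1]$. Each of the $n$ required inequalities fails with probability at most $1/(2n)$.

For the third, the substitution $(x,z)\mapsto(x+z,x-z)$ gives $\int_P|M_P(x)|\,dx=2^{-n}|P|^2$. Hence $|M_P(\bar x)|\ge2^{-n}|P|$ for some $\bar x\in P$. Every $x\in(1-\eta)P+\eta\bar x$ satisfies $M_P(x)\supseteq\eta M_P(\bar x)$, and this set has volume at least $(1-n\eta)|P|$. □

Now fix a finite binary tree that divides $[0,1]^n$ by the signs of nonconstant affine functions. A point of the open cube is *generic* if none of these functions vanishes there. For generic $x$, put $\Omega(x):=M_{\overline P}(x)$, where $P$ is the leaf containing $x$.

A single branching can shrink a node drastically in several coordinates. The following construction replaces such jumps by a continuous process.

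**Definition 3.** *A* container *is a set $C=p+\Theta\subseteq[0,1]^n$, where $\Theta$ is a body. Let $x\in\operatorname{int}C$ be generic, and let $H_1,H_2,\dots$ be the functions on its path from the root. The* chain *at $x$ consists of $M_C(x)$ and the bodies*

$$M_C(x)\cap\{z\mid |H_j'z|\le|H_j(x)|\ \ \forall j<i\}\cap\{z\mid |H_i'z|\le h\}, \tag{3}$$

*for all indices $i$ on the path and all $h\ge|H_i(x)|$.*

The chain is totally ordered by inclusion. It decreases from $M_C(x)$ to $M_C(x)\cap\Omega(x)$, and each $\operatorname{rad}_v$ varies continuously along it.

**Lemma 2.** *If $M$ belongs to the chain at $x$ and $x'\in x+M/2$ is generic, then the chain at $x'$ contains a body $\tilde M$ with $\frac12M\subseteq\tilde M\subseteq\frac32M$. Moreover, $M_C(x')\supseteq\frac12M_C(x)$.*

*Proof.* Let $M$ be given by (3). If $H$ defines a facet of $C$, or is one of $H_1,\dots,H_{i-1}$, then $H(x')/H(x)\in[\frac12,\frac32]$. So $x'$ lies in $\operatorname{int}C$ and reaches the node carrying $H_i$. Also $|H_i(x')|\le3h/2$. Take the body (3) at $x'$ with parameters $i$ and $3h/2$. The facet inequalities alone give the last claim and the case $M=M_C(x)$. □

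For a measurable set $Z$, write $\operatorname{dens}_Z(B):=|Z\cap B|/|B|$.

**Lemma 3.** *Let $C=p+\Theta$ be a container. Assign to every generic $x\in p+\Theta/2$ a body $M(x)$ from its chain. Then some such $x$ satisfies*

$$\operatorname{dens}_Z\big(x+M(x)/2\big)\le C_n\operatorname{dens}_Z(C),\qquad C_n:=(4\cdot6^{n+1})^n.$$

*Proof.* The sets $B(x):=x+M(x)/2$ lie in $C$. Select $B(x_1),B(x_2),\dots$ greedily with disjoint interiors, each having at least half the supremal volume still available. The process either stops or selects volumes tending to zero. Thus the interior of every $B(x)$ meets that of some $B(x_j)$ with $|M(x)|\le2|M(x_j)|$.

Apply Lemma 2 at a generic common point. This gives two bodies $\tilde M$ and $\tilde M_j$ in the same chain, with $|\tilde M|\le2\cdot3^n|\tilde M_j|$. They are nested, so Lemma 1 gives $\tilde M\subseteq2\cdot6^n\tilde M_j$ in either case. Hence $M(x)\subseteq6^{n+1}M(x_j)$ and $x\in x_j+6^{n+1}M(x_j)$.

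The latter sets therefore cover almost all of $p+\Theta/2$, which implies $|C|\le C_n\sum_j|B(x_j)|$. Averaging over the sets $B(x_j)$ completes the proof. □

## 3 Complete Search in the Lifted Space

Fix an elimination forest of height $\tau=\operatorname{td}(G)$, and attach each term to its deepest variable. Let $s_v$ be the sum of the $y_e$ attached to $v$ or to its descendants. These partial sums are the auxiliary branching variables.

### 3.1 Bounds on the Partial Sums

Suppose that $k=1$, and divide $[0,1]$ into $N$ equal intervals. For a grid cell $A$ whose coordinates include those of $e$, with center $\xi$, define

$$\lambda_e(A):=\begin{cases}f_e(\xi_e)-1/N&\text{if }g_e(\xi_e)\le1/N,\\+\infty&\text{otherwise.}\end{cases}$$

If a node lies over $A$, then $y_e\ge\lambda_e(A)$ on its relaxation.

For a cell $A$ in the coordinates of the proper ancestors of $v$, define recursively

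$$V_v(A):=\min_I\Big[\sum_{e\text{ attached to }v}\lambda_e(A\times I)+\sum_{w\text{ child of }v}V_w(A\times I)\Big], \tag{4}$$

where $I$ ranges over the $N$ intervals for $x_v$.

### 3.2 Lifted Branch-and-Bound Algorithm

---

**Algorithm 1:** Branch-and-bound on variables and partial sums

**Input:** An elimination forest and a tolerance $\epsilon>0$

**Initialization:** Set $N=\lceil m/\epsilon\rceil$ and $P=[0,1]^n\times\mathbb R^m$

**Main loop:** For each root $v$ of the forest, replace $P$ by $\mathrm{Tighten}(P,v,A)$, with $A$ the zero-dimensional cell

**Procedure** $\mathrm{Tighten}(P,v,A)$:

1. Compute $V_v(A)$ from (4)
2. Split $P$ into $P^-=P\cap\{s_v<V_v(A)\}$ and $P^+=P\setminus P^-$
3. Split $P^-$ along $x_v$ into $N$ nodes $P_I$
4. For each $I$, replace $P_I$ by $\mathrm{Tighten}(P_I,w,A\times I)$ for each child $w$ in turn, then discard $P_I$
5. Return $P^+$

**Output:** The sum $\beta$ of the values $V_v$ at the roots

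---

If $V_v(A)=+\infty$, Step 2 is the trivial split with $P^+=\varnothing$.

**Theorem 1.** *Let Problem (1) live on $G$ and satisfy Assumption 1. Put $\tau=\operatorname{td}(G)$.*

1. *For $k=1$, Algorithm 1 builds a tree of size at most $1+n\lceil m/\epsilon\rceil^\tau$ that certifies $\beta$. Either $\beta=+\infty$, or there is a point $\hat x$ with $F(\hat x)\le\beta+\epsilon$ and $g_e(\hat x_e)\le\epsilon$ for all $e$.*
2. *For $k=2$, a tree of size at most $1+n\,\tau!\,\lceil\sqrt{m/\epsilon}\,\rceil^\tau$ certifies $F^*-\epsilon$.*

*Proof.* On the relaxation of a node discarded in Step 4, we have $s_w\ge V_w(A\times I)$ for all children $w$, and $y_e\ge\lambda_e(A\times I)$ for all terms attached to $v$. By (4), this gives $s_v\ge V_v(A)$, contrary to Step 2. The relaxation is therefore empty. The only other leaf is the final node, where $\sum_ey_e\ge\beta$.

There is one discarded leaf for each triple $(v,A,I)$, so the size is $1+\sum_vN^{\operatorname{depth}(v)}$. Terms in different child subtrees share only ancestor variables. Consequently, $\beta$ is the minimum of $\sum_e\lambda_e$ over all $n$-dimensional cells. If $\beta$ is finite, the center of a minimizing cell serves as $\hat x$.

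For $k=2$, take $N=\lceil\sqrt{m/\epsilon}\,\rceil$. Replace the cells by the simplices of the Freudenthal–Kuhn triangulation, which is cut out by $x_v\in\mathbb Z/N$ and $x_v-x_w\in\mathbb Z/N$. Coordinate projections map its simplices to simplices and its vertices to vertices. Over a simplex in $j-1$ variables, a further variable produces $jN$ simplices, separated by $jN-1$ hyperplanes.

At grid points put $\lambda_e=f_e-N^{-2}$, and define $V_v$ by (4) with the minimum taken over the grid values of $x_v$. Extend these functions by piecewise affine interpolation. Assumption 1 gives $\lambda_e\le f_e$ everywhere. Since $\lambda_e$ is affine on each simplex, $y_e\ge\lambda_e(x)$ holds on the relaxation of any node over that simplex. The inequality $V_v\le\sum_e\lambda_e+\sum_wV_w$ holds at the vertices, and hence throughout.

Step 2 is now a branching on the affine function $s_v-V_v(x)$, and the preceding argument applies. The size is $1+\sum_v\operatorname{depth}(v)!\,N^{\operatorname{depth}(v)}$. The certified value is the grid minimum of $F$ less $m/N^2$. □

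*Remark 2.* Evaluating (4) depth-first, Algorithm 1 needs $O(\tau(m+n)N^\tau)$ operations and function evaluations, and stores polynomially many numbers in $m$ and $n$. Finding the thresholds is thus included in the estimate. We do not claim that the default branching rules of existing solvers find this tree.

*Example 1.* Consider a discrete-time control problem with $T$ stages, $d$ states and $n_u$ controls, scaled to satisfy Assumption 1 with $k=1$. Single shooting has $Tn_u$ variables. Multiple shooting has $T(n_u+d)$, but recursive bisection of the horizon shows that its treedepth is at most $d\lceil\log_2(T+1)\rceil+n_u$. With the matching conditions imposed to tolerance $\epsilon$, the larger formulation thus has an exponent logarithmic in $T$. ⋄

## 4 Complexity Analysis of Lifted Branch-and-Bound

This section shows that the exponent in Theorem 1 cannot be improved. Fix $G$ and put $\tau=\operatorname{td}(G)$.

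### 4.1 A Family of Hard Problems

Take one term for each edge of $G$ and two unary terms for each vertex. A *label* for $v$ is a vector $\sigma_v=(\sigma_{v,e})_{e\ni v}$ over $\mathbb F_2$ whose entries sum to zero. Let $q$ be the largest number of labels of a vertex.

Choose a unary term $e_0$ in a component of treedepth $\tau$. A label vector $\sigma=(\sigma_v)_v$ *satisfies* $e$ if $\sum_{v\in e}\sigma_{v,e}$ equals $1$ for $e=e_0$, and $0$ otherwise. Adding these equations shows that every label vector violates some term.

Call a pair $(S,\sigma)$ *safe* if $|S|<\tau$ and there is a connected vertex set $W$ disjoint from $S$ such that:

- $\operatorname{td}(G[W])\ge\tau-|S|$;
- $\sigma$ violates exactly one term, which is a unary term at a vertex of $W$.

**Lemma 4.** *The pair $(\varnothing,0)$ is safe. For every safe pair $(S,\sigma)$:*

1. *each term is satisfied by some label vector that agrees with $\sigma$ on $S$;*
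2. *if $S^+\supseteq S$ and $|S^+|<\tau$, there is a safe pair $(S^+,\sigma^+)$ with $\sigma^+=\sigma$ on $S$.*

*Proof.* The zero vector violates only $e_0$. If $e$ is the only violated term, and $e'\ne e$ shares a vertex $v$ with it, then flipping $\sigma_{v,e}$ and $\sigma_{v,e'}$ moves the violation to $e'$. Moving it between the two unary terms at a vertex of $W$ proves the first claim.

Some component $W^+$ of $G[W\setminus S^+]$ has treedepth at least $\tau-|S^+|$. Move the violation along a path in $W$ to a unary term in $W^+$. Only labels in $W$ change. □

To obtain a continuous problem, choose maps $\Lambda_v$ from $\mathbb Z$ to the labels of $v$. Let $\psi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. For $a>0$ and $N\in\mathbb N$, set

$$f_e(x_e):=a\sum_{(i_v)_{v\in e}}\mathbf 1\big[(\Lambda_v(i_v))_{v\in e}\text{ violates }e\big]\prod_{v\in e}\psi(Nx_v-i_v), \tag{5}$$

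where the sum is over integer vectors. The integer translates of $\psi$ sum to one, so $F\ge a$ everywhere. Each term has at most two variables, so Assumption 1 holds whenever $aN^k\le c_0$, for an absolute constant $c_0>0$.

We say that $x_v$ *carries* $\sigma_v$ if $\Lambda_v(i)=\sigma_v$ whenever $|i-Nx_v|<1$. If the variables of $e$ carry labels satisfying $e$, then $f_e(x_e)=0$.

Call a convex set $P\subseteq[0,1]^n$ *unresolved* if

$$\bigcap_e\operatorname{conv}\big(P\cap\{f_e=0\}\big)\ne\varnothing. \tag{6}$$

Restrict a search tree to the slice $y=0$, omitting branchings that become constant. This gives a hyperplane tree on $[0,1]^n$ with no more leaves than the original. If $x$ belongs to (6) for one of its leaves, then $(x,0)$ belongs to the relaxation of the original leaf. **A tree certifying a positive value therefore has no unresolved leaf on this slice.**

Counting the sets in a cover cannot give the desired bound: the cube is covered by $O(mN^2)$ convex sets, on each of which some $f_e$ is positive. The proof has to use the tree structure.

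### 4.2 Arbitrary Hyperplanes

We first choose the maps $\Lambda_v$ so that oblique directions give no advantage. A real number $\xi$ is *pure with label $\sigma_v$* if $\Lambda_v(i)=\sigma_v$ for all $|i-\xi|\le2$. If $Nx_v$ is pure, every point within $1/N$ of $x_v$ carries that label.

**Lemma 5.** *There are maps $\Lambda_v$ and a constant $K\ge1$, depending only on $G$, with the following property. For every label vector $\sigma$ and all reals $p_v,\alpha_v$ with $|\alpha_v|\ge K$, there is $s\in[0,1]$ such that $p_v+s\alpha_v$ is pure with label $\sigma_v$ for all $v$.*

*Proof.* For a large integer $R$, put $Q=20nR$ and $K=QR$. Choose the $\Lambda_v$ to be $Q$-periodic, with independent uniform values on one period.

Let $h$ be uniform on $[0,1/R]$. For $1\le j<R$, the number $jh\alpha_v$ is uniform on an interval of length at least $Q$. It lies within distance $5$ of $Q\mathbb Z$ with probability at most $20/Q$. Hence there is an $h$ for which, for each $v$, the numbers

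$$\xi_{v,j}=p_v+jh\alpha_v,\qquad 0\le j<R,$$

are more than $5$ apart modulo $Q$. The windows $\lfloor\xi_{v,j}\rfloor+\{-2,\dots,2\}$ are then disjoint modulo $Q$.

Fix such a family of windows and a vector $\sigma$. For each $j$, the probability that every $\Lambda_v$ equals $\sigma_v$ on its $j$-th window is at least $q^{-5n}$. These events are independent, so all of them fail with probability at most $(1-q^{-5n})^R$.

For each $v$, reduce $(p_v,h\alpha_v)$ modulo $Q$ to a point $(p,\gamma)\in[0,Q)^2$. The windows modulo $Q$ are determined by the face containing this point in the arrangement of lines $p+j\gamma=i$, with $0\le j<R$ and $0\le i\le QR$. For fixed $G$, there are thus only polynomially many families in $R$. A union bound over these families and over $\sigma$ succeeds for large $R$. Take $s=jh$ for a successful $j$. □

The lemma also applies to any subset of the coordinates. Put $D:=8n^2K$, and call $v$ *wide* in a body $M$ if $\operatorname{rad}_v(M)\ge D/N$. Lemma 1 provides $z\in M/4$ with $N|z_v|\ge K$ for all wide $v$. Thus:

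> **(H)** For every point $x$ and every choice of labels on the wide coordinates, each of the segments $x+[0,1]z$ and $x-[0,1]z$ contains a point $x'$ such that $Nx'_v$ is pure, with the chosen label, for all wide $v$.

**Proposition 1.** *With the maps of Lemma 5 and $N\ge4D$, every hyperplane tree on $[0,1]^n$ without unresolved leaves has size at least $c(G)N^\tau$, where $c(G)>0$ depends only on $G$.*

*Proof.* Define

$$\rho_i:=D(2D)^i,\qquad A:=C_n\rho_n^{\,n},\qquad \mu:=(2A^\tau/N)^\tau,$$

and let $Z$ be the set of generic $x$ with $|\Omega(x)|\le\mu$. We shall show that $|Z|\ge A^{-\tau}$.

At stage $j$ we maintain a container $C=p+\Theta$, a set $S$ with $|S|\ge j$, and a label vector $\sigma$, such that:

- **(i)** for $v\in S$, we have $\operatorname{rad}_v(\Theta)\le1/N$, and coordinate $v$ carries $\sigma_v$ throughout $C$;
- **(ii)** for $v\notin S$, we have $\operatorname{rad}_v(\Theta)\ge2D/N$;
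- **(iii)** $\Omega(x)\subseteq A^j\Theta$ for all generic $x\in C$;
- **(iv)** $\operatorname{dens}_Z(C)\le A^j|Z|$;
- **(v)** $(S,\sigma)$ is safe, unless $|S|\ge\tau$.

These hold for $j=0$ with $C=[0,1]^n$, $S=\varnothing$ and $\sigma=0$. Suppose they hold at stage $j$, with $|S|<\tau$.

*Step 1: every chain becomes narrow.* Let $x\in p+\Theta/2$ be generic. The largest body in its chain contains $\Theta/2$, so all $v\notin S$ are wide in it.

Suppose they were all wide in the smallest body, $M_C(x)\cap\Omega(x)$. The two segments in (H) would then lie in $C$ and in the leaf of $x$. By (i) and Lemma 4, each segment would contain a zero of any given $f_e$. The leaf would be unresolved, which is excluded.

By continuity, the chain therefore contains a body $M(x)$ with

$$\min_{v\notin S}\operatorname{rad}_v(M(x))=D/N.$$

Use Lemma 3 to fix $x$ and $M=M(x)$ with $\operatorname{dens}_Z(x+M/2)\le C_n\operatorname{dens}_Z(C)$.

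*Step 2: select the coordinates to be fixed.* The numbers $N\operatorname{rad}_v(M)$, $v\notin S$, have minimum $\rho_0$. Hence one of the $n$ intervals $(\rho_i,\rho_{i+1})$, $0\le i<n$, contains none of them. Put

$$\rho=\rho_i,\qquad S^+=S\cup\{v\notin S\mid N\operatorname{rad}_v(M)\le\rho\},\qquad\Theta^+=M/\rho.$$

Then $S^+\supsetneq S$. Since $M\subseteq M_C(x)\subseteq\Theta$, the radius conditions in (i) and (ii) hold for $\Theta^+$ and $S^+$.

*Step 3: select their labels.* If $|S^+|<\tau$, take $\sigma^+$ from Lemma 4. Otherwise put $\sigma^+=\sigma$. All coordinates in $S^+\setminus S$ are still wide in $M$. By (H), there is $p^+\in x+M/4$ such that $Np_v^+$ is pure with label $\sigma_v^+$ for these coordinates. As $\rho\ge4$,

$$C^+:=p^++\Theta^+\subseteq x+M/2\subseteq C.$$

This establishes (i), (ii) and (v).

*Step 4: verify the remaining conditions.* Let $x'\in C^+$ be generic. Lemma 2 gives $M_C(x')\supseteq\Theta/4$. It also shows that the smallest body in the chain at $x'$ lies in $3M/2$. Using (iii), we obtain

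$$\frac{1}{4A^j}\,\Omega(x')\subseteq M_C(x')\cap\Omega(x')\subseteq\tfrac32M.$$

Thus $\Omega(x')\subseteq6\rho A^j\Theta^+\subseteq A^{j+1}\Theta^+$. Comparing volumes gives

$$\operatorname{dens}_Z(C^+)\le(\rho/2)^nC_n\operatorname{dens}_Z(C)\le A^{j+1}|Z|.$$

This completes the induction step.

After at most $\tau$ stages, $|S|\ge\tau$. By (i) and (iii), for every generic $x\in C$ the body $\Omega(x)$ has radius at most $A^\tau/N$ in $\tau$ coordinates. Its other radii are at most $1/2$. Hence $\operatorname{dens}_Z(C)=1$, and (iv) yields $|Z|\ge A^{-\tau}$.

Finally, take $\eta=A^{-\tau}/(2n)$. By Lemma 1, the set $Z$ occupies at most a fraction $n\eta$ of any leaf whose volume exceeds $(2/\eta)^n\mu$. If the tree has $\mathcal L$ leaves, then

$$A^{-\tau}\le|Z|\le\tfrac12A^{-\tau}+\mathcal L\,(2/\eta)^n\mu.$$

Since $A$ and $\eta$ depend only on $G$, the claim follows. □

We can now state the main result.

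**Theorem 2.** *Fix a graph $G$ on $n$ vertices, an order $k\in\{1,2\}$, and an integer $m\ge2n+|E(G)|$. Consider all problems (1) on $G$ that have at most $m$ terms, have no constraints $g_e$, and satisfy Assumption 1 for this $k$. As $\epsilon\to0$, the worst-case size of the smallest tree certifying $F^*-\epsilon$ is*

$$\Theta\big(\epsilon^{-\operatorname{td}(G)/k}\big)\ \text{ among all search trees},\qquad\Theta\big(\epsilon^{-n/k}\big)\ \text{ among unlifted trees}.$$

*The implied constants depend only on $G$ and $m$.*

*Proof.* The first upper bound is Theorem 1. For the lower bound, use (5) with $a=2\epsilon$ and $N=\lfloor(c_0/a)^{1/k}\rfloor$. Then $F^*-\epsilon>0$, and Proposition 1 applies to the slice $y=0$.

For unlifted trees, the full grid or full triangulation from Sect. 3 gives the upper bound. For the lower bound, give each variable the two terms

$$a\sin^2(\pi Nx_v)\quad\text{and}\quad a\cos^2(\pi Nx_v), \tag{7}$$

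with $a=2\epsilon$ and $N$ a sufficiently small constant times $\epsilon^{-1/k}$. Then $F\equiv na$.

Suppose a leaf contains a segment whose extent in some coordinate $v$ is at least $2/N$. Both terms at $v$ vanish somewhere on each half of the segment. At its midpoint, the relaxation allows these two terms to be zero and all others to take their true values. The resulting value $(n-1)a$ is below $F^*-\epsilon$. Every leaf must therefore have $x$-volume at most $(2/N)^n$. □

*Remark 3.* Convexifying any fixed number $b$ of terms jointly does not improve the worst-case lifted exponent, provided $m\ge(b+1)n+|E(G)|$. Use $b+1$ unary terms per vertex. For a safe pair, the violation can then be moved outside any given set of $b$ terms, and the proof of Proposition 1 is unchanged.

### 4.3 Coordinate Hyperplanes

For graphs that grow as $\epsilon\to0$, we need an explicit constant.

**Proposition 2.** *Let each $\Lambda_v$ be $q$-periodic and take every label of $v$, and let $2q$ divide $N$. A tree on $[0,1]^n$ that branches on single coordinates and has no unresolved leaf has size at least $(N/(4qn))^\tau$.*

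*Proof.* Group the points $0,1/N,\dots,(N-1)/N$ into $B=N/(2q)$ blocks of $2q$ consecutive points. The blocks span disjoint closed intervals. In each of these, every label is carried on both sides of the midpoint. For each $v$, choose one such interval $I_v$, uniformly and independently.

Descend the tree, starting from $(S,\sigma)=(\varnothing,0)$. At a branching on $v\notin S$, follow the side containing $I_v$ if there is one. Otherwise, add $v$ to $S$, update $\sigma$ by Lemma 4 if $|S|<\tau$ still holds, and fix $x_v\in I_v$ carrying $\sigma_v$. For $v\in S$, follow $x_v$.

The leaf reached contains $\{x_S\}\times\prod_{v\notin S}I_v$. The center of this box is a convex combination of points of the box carrying any prescribed labels outside $S$. By Lemma 4, the leaf would be unresolved if $|S|<\tau$.

For each $v\in S$, the leaf's interval in coordinate $v$ meets $I_v$ without containing it, so one of its endpoints lies in $I_v$. A given leaf is consequently reached with probability at most $\binom n\tau(2/B)^\tau\le(4qn/N)^\tau$. □

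## 5 Case Study: Optimal Control in Hilbert Space

We turn to the infinite-dimensional problem

$$\mathcal J^*:=\inf_{u}\int_0^1\ell(t,x,u)\,dt\quad\text{s.t.}\quad\dot x=f(t,x,u),\quad x(0)=0,\quad u(t)\in U, \tag{8}$$

with $x(t)\in\mathbb R^d$.

**Assumption 2.** *The set $U\subset\mathbb R^{n_u}$ is nonempty, compact and convex. The function $\ell$ and the components of $f$ are measurable in $t$, continuous in $u$, bounded by $\kappa$, and $\kappa$-Lipschitz continuous in $x$ for $\|\cdot\|_\infty$.*

We lift to triples $(u,x,y)\in L^2\times H^1\times H^1$, where $y$ is the accumulated cost. The root consists of the triples with $u(t)\in U$, $x(0)=0$, $y(0)=0$ and $\|\dot x(t)\|_\infty\le\kappa$. Nodes are split by continuous affine functionals.

For a node $P$, let $X_P(t)$ be the set of values $x(t)$ over those triples in $P$ that satisfy the state equation exactly. The relaxation $R(P)$ consists of the triples in $P$ such that, for almost every $t$,

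$$(x,u,\dot x,\dot y)(t)\in\operatorname{conv}\big\{\big(\xi,\upsilon,f(t,\xi,\upsilon),\ell(t,\xi,\upsilon)\big)\ \big|\ \xi\in X_P(t),\ \upsilon\in U\big\}. \tag{9}$$

A tree certifies $\beta$ if $y(1)\ge\beta$ on the relaxation of every leaf. A *shooting tree* branches only on individual values $x_j(t)$ and on cost increments $y(t)-y(s)$.

**Theorem 3.** *Fix $d$, use the relaxation (9), and put $L=\log_2(1/\epsilon)$. The following hold for trees certifying $\mathcal J^*-\epsilon$, as $\epsilon\to0$.*

1. *Every problem satisfying Assumption 2 has a shooting tree of size at most $2^{dL^2+O(L\log L)}$. The implied constant depends only on $d$ and $\kappa$.*
2. *For $d\ge2$, there are problems for which every shooting tree has size at least $2^{\lfloor d/2\rfloor L^2/12-O(L)}$.*
3. *For $d\ge2$, the worst-case size exceeds every fixed power of $1/\epsilon$, even with arbitrary hyperplanes.*
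4. *There are problems for which every tree whose hyperplanes do not involve $y$ has size $2^{\Omega(1/\epsilon)}$.*

*The lower bounds hold with $\kappa=1$, $U=[-1,1]$ and linear time-varying dynamics.*

*Proof of 1.* We bisect the horizon, as in Savitch's reachability algorithm [21]. Let $h=2^{-J}$. The *level* of a time $t\in\{h,2h,\dots,1\}$ is the least $j\ge0$ with $t\in2^{-j}\mathbb Z$. At a time of level $j$, partition $\mathbb R^d$ into cubes of side

$$\delta(t):=h\,2^{-j}/(J+1).$$

Then $\sum_t\delta(t)\le h$. At time zero use the single cube $\{0\}$, with $\delta(0)=0$.

Put $\gamma=\kappa(\kappa+1)$. For an elementary interval $I=[s,s+h]$ and endpoint cubes $B,B'$ with centers $b,b'$, define

$$V_I(B,B'):=-\gamma h^2+\min_u\Big\{\int_I\ell(t,b,u)\,dt\ \Big|\ \Big\|b'-b-\int_If(t,b,u)\,dt\Big\|_\infty\le\delta(s)+\delta(s+h)+\gamma h^2\Big\},$$

with value $+\infty$ in the infeasible case. We use Aumann's theorem [1], together with measurable selection: the integrals $\int_I(f,\ell)(t,b,u(t))\,dt$ form a compact convex set, which equals the set of integrals of measurable selections from $\operatorname{conv}(f,\ell)(t,b,U)$.

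Suppose a node imposes $x(s)\in B$ and $x(s+h)\in B'$. For $t\in I$, the set $X_P(t)$ lies within $(\kappa+1)h$ of $b$. By (9), $(\dot x,\dot y)(t)$ lies within $\gamma h$ of $\operatorname{conv}(f,\ell)(t,b,U)$. Integration gives

$$y(s+h)-y(s)\ge V_I(B,B')\quad\text{on }R(P). \tag{10}$$

For a longer dyadic interval $I$ with halves $I_-$ and $I_+$, set

$$V_I(B,B'):=\min_{B''}\big[V_{I_-}(B,B'')+V_{I_+}(B'',B')\big].$$

Here $B''$ ranges over the cubes at the midpoint that meet the $\|\cdot\|_\infty$-ball of radius $(\kappa+1)|I|/2$ about $b$. These cubes cover all midpoint states allowed by $x(s)\in B$ and the root constraints. Their number is at most

$$Q:=\big(2(\kappa+1)(J+1)/h+2\big)^d.$$

Define Tighten on $I=[s,t]$ by splitting off the node $\{y(t)-y(s)<V_I(B,B')\}$ and returning its complement. If $I$ is elementary, the node split off has empty relaxation by (10). Otherwise, divide it according to $B''$ and apply Tighten to both halves of $I$. What remains is empty.

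At the root, divide according to the at most $Q$ relevant cubes $B$ for $x(1)$, and apply Tighten to $[0,1]$. The resulting shooting tree certifies $\beta:=\min_BV_{[0,1]}(\{0\},B)$, so $\beta\le\mathcal J^*$. The number $\mathcal L_j$ of leaves discarded by a call with $|I|=2^{-j}$ satisfies $\mathcal L_J=1$ and $\mathcal L_j\le Q(2\mathcal L_{j+1}+1)$. The size is thus at most $(3Q)^{J+1}$.

To estimate $\beta$, concatenate the minimizing controls and let $b_i$ be the minimizing centers. The errors $r_i=\|x(ih)-b_i\|_\infty$ of the true trajectory satisfy

$$r_{i+1}\le(1+\kappa h)r_i+(\kappa^2+\gamma)h^2+\delta(ih)+\delta((i+1)h).$$

Hence $r_i=O(h)$, and the true cost is at most $\beta+O(h)$, with constants depending only on $\kappa$. Taking $J=L+O(1)$ proves the claim.

*Proof of 2 and 3.* Put $r=\lfloor d/2\rfloor$. Let $G$ have $p$ groups of $r$ vertices, with two vertices adjacent when they lie in the same or in consecutive groups.

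In an elimination forest of $G$, each group lies on a path from a root. The deepest vertices of the groups inherit an elimination forest of a path on $p$ vertices. Some path from a root therefore contains at least $\log_2(p+1)$ entire groups, so

$$\operatorname{td}(G)\ge r\log_2(p+1). \tag{11}$$

We encode an instance (5) on $G$, with $k=1$, as a control problem. Use two banks of $r$ states, and assign the groups to them alternately. Divide the horizon into slots of equal length $h$. For $i=1,\dots,p$, schedule in this order:

- one *clearing* slot for each vertex of group $i-2$, if $i\ge3$;
- one *loading* slot for each vertex of group $i$;
- one *payment* slot for each term whose last group is $i$.

For fixed $d$, we have $1/h=\Theta(p)$. In a loading or clearing slot, the state assigned to the vertex obeys $\dot x_j=u$, the other states are constant, and $\ell=0$. In the payment slot for $e$, all states are constant and

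$$\ell=h\,f_e\big(\Pi(x_e/h)\big).$$

Here $x_e$ collects the states assigned to the vertices of $e$, and $\Pi$ clips each entry to $[0,1]$. Assumption 2 holds with $\kappa=1$ when $a\le1$.

The state assigned to a vertex does not change between the payment slots involving that vertex. Every control therefore has cost $h^2F(\zeta)$ for some $\zeta\in[0,1]^n$. Choosing $a=2\epsilon/h^2$ gives $\mathcal J^*\ge2\epsilon$ and permits $N=\Theta(h^2/\epsilon)$.

Conversely, for $\zeta\in[0,1]^n$, take $u=\zeta_v$ when loading $v$, $u=-\zeta_v$ when clearing it, and $u=0$ otherwise. Let $\iota(\zeta)$ consist of this control, its trajectory, and $y\equiv0$. The map $\iota$ is linear, so every tree pulls back to a hyperplane tree on $[0,1]^n$.

Suppose $\zeta$ belongs to (6) for a pulled-back leaf. Then $\iota(\zeta)$ satisfies (9) for the original leaf. Indeed, it satisfies the exact equations outside the payment slots, and (6) supplies the required convex combination inside them. Its cost is zero, so a tree certifying $\mathcal J^*-\epsilon$ has no such leaf.

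For fixed $p$, Proposition 1 and (11) give size $\Omega(\epsilon^{-r\log_2(p+1)})$. Since $p$ is arbitrary, this proves 3.

On the image of $\iota$, each $x_j(t)$ is a multiple of a single $\zeta_v$. A shooting tree thus pulls back to a coordinate tree. Use the maps of Proposition 2, with $p=\lfloor\epsilon^{-1/6}\rfloor$ and $N$ a multiple of $2q$. Since $q$ is bounded in terms of $d$, we have $N/(4qn)=\Omega(\epsilon^{-1/2})$, while (11) gives $\operatorname{td}(G)\ge rL/6$. This proves 2.

*Proof of 4.* Encode (7) in the same way, with $N=32$ and $a=1/(32\pi)$. Use a single state, and four slots per variable: load, pay twice, and clear. Then $h=1/(4n)$, and every control costs $nh^2a$. Take the largest integer $n<a/(32\epsilon)$.

Let $P\subseteq[0,1]^n$ be a pulled-back leaf. Call $v$ *interior* at $\zeta\in P$ if the projection of $P$ on coordinate $v$ contains $[\zeta_v-1/N,\zeta_v+1/N]$. For each interior coordinate, (9) permits $\dot y=0$ in both payment slots. Since no branching restricts $y$, each such coordinate lowers the relaxed cost by $h^2a$.

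We have $nh^2a/2>\epsilon$, so every $\zeta\in P$ has fewer than $n/2$ interior coordinates. In each coordinate, the non-interior values have measure at most $2/N$. Consequently,

$$|P|\le2^n(2/N)^{n/2}=2^{-n},$$

and the tree has at least $2^n$ leaves. □

*Remark 4.* For the ODE class in [15], the convergence rate and iteration estimate given there yield $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$. Part 4 shows that, with the relaxation (9), no choice of control basis avoids growth exponential in $1/\epsilon$. Part 1 avoids it, and requires neither control-affine dynamics nor strong Lipschitz continuity. In exchange, its exponent grows with the number of states.

## 6 Conclusions

For hyperplane branching with termwise convex relaxations, lifting the terms of the cost changes the worst-case exponent of spatial branch-and-bound from $n/k$ to exactly $\operatorname{td}(G)/k$. This holds for every interaction graph, for Lipschitz terms and for terms with Lipschitz gradients. It gives one precise explanation of the effect noted in [15]: a formulation with more variables can have smaller treedepth, and partial sums of the cost allow an ordinary search tree to exploit it.

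The result also measures a limitation of tree search. For Lipschitz terms, dynamic programming on a grid attains the exponent treewidth plus one, and its cost for (8) is polynomial in $1/\epsilon$ at fixed $d$. No choice of branching hyperplanes recovers these rates in general. For optimal control with $d\ge2$, we have determined the order $d\log^2(1/\epsilon)$ of the logarithm of the worst-case size of shooting trees. Whether the same lower bound holds for arbitrary hyperplanes, beyond the superpolynomial bound proved here, remains open.
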